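# A Short Proof of Convergence and Sample Complexity for Log Density Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradients can be computed from the gradient of the logarithm of the state-action distribution. Katdare, Joshi and Driggs-Campbell (2024) estimate this log density gradient by a min-max iteration. They state that it converges under linear function approximation, and that its projected version has optimality gap $O(m^{-1/2})$ after $m$ samples. Their arguments invoke the Borkar–Meyn theorem and a large deviation theorem for stochastic mirror descent. We prove both guarantees directly, each by expanding a square and taking a conditional expectation. Convergence needs no differential equation, spectral analysis of the update, or Lyapunov equation. The sample complexity bound needs no auxiliary iterates or exponential moment condition. The printed statements require some corrections, which we identify and justify.

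## 1 Introduction

Policy gradient methods improve a policy $\pi_\theta$ by differentiating its expected reward $J=\mathbb E_d[r]$, where $d$ is its state-action distribution. Since $\nabla_\theta J=\mathbb E_d[r\,\nabla_\theta\log d]$, it suffices to learn the **log density gradient** $\nabla_\theta\log d$. Katdare et al. (2024), hereafter KJD, do this by stochastic gradient descent-ascent. Their main result has two parts: convergence to a unique solution (their Theorem 1) and a high-probability bound for a projected algorithm (their Theorem 2).

This note makes three contributions. **1.** We prove convergence by observing that the mean update is strictly dissipative in one explicit norm. The proof includes a singular case that KJD state but do not treat, which arises for tabular features under average reward. **2.** We prove the sample complexity bound by taking conditional expectations before telescoping. The remaining noise is then a function of the bounded iterates, so only a second moment of the gradients enters. **3.** We show that a transpose and the step size schedule in KJD must be corrected. Both guarantees are proved from calculus and Markov's inequality. Supermartingale convergence is used once, for an additional almost sure conclusion.

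Section 2 fixes the setting and Section 3 compares earlier proofs. Section 4 records the one fact about Markov chains that we need, and Section 5 states the theorems. The longer proofs are in the Appendix.

## 2 Background and Motivation

**Notation:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, taken entrywise for matrices.

Consider a finite Markov decision process with kernel $\mathcal P$, discount factor $\gamma\in[0,1]$ and policy $\pi_\theta$, where $\theta\in\mathbb R^n$. The pairs $z=(s,a)$ form a Markov chain with initial law $d_0$ and transition matrix $P(z,z')=\mathcal P(s'|s,a)\pi_\theta(a'|s')$. For $\gamma<1$ let $d=(1-\gamma)\sum_{t\ge0}(\gamma P^T)^td_0$, and for $\gamma=1$ let $d$ be the stationary law. In both cases

$$d=(1-\gamma)d_0+\gamma P^Td.\tag{1}$$

From the ergodicity assumption of KJD we use that $P$ is irreducible and $d>0$.

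The samples $(z_t,z_t')$, $t\ge1$, are independent copies of $(z,z')$, where $z\sim d$ and $z'\sim P(z,\cdot)$. This is the sampling model underlying KJD's martingale argument. We write $\mathbb E_t$ for expectation given the samples before time $t$. Initial points and step sizes $\varepsilon_t>0$ are deterministic.

## 3 Related Work

### 3.1 Convergence of Gradient Temporal Difference Methods

The log density gradient goes back to Morimura et al. (2010). KJD's analysis follows GradientDICE (Zhang et al., 2020), which follows Sutton et al. (2009). These proofs locate the eigenvalues of the mean update and then apply Borkar and Meyn (2000). Lee et al. (2021) and Na and Lee (2026) replace the eigenvalue calculation by a stability theorem of Qu and Li (2019), but retain Borkar–Meyn.

The most elementary earlier route we know has three stages: prove that the eigenvalues have negative real parts, solve a Lyapunov equation to obtain a norm, and establish a drift inequality in that norm. See the survey of Chen and Maguluri (2026). We keep the standard last stage and replace the first two by a formula for the norm. The formula is not ours: squared distance plus squared velocity is the Lyapunov function that Cherukuri et al. (2016, Theorem 5.1) use for continuous-time saddle-point dynamics. We apply it directly to the stochastic iteration. The almost sure step is the argument of Robbins and Siegmund (1971).

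### 3.2 Stochastic Min-Max Optimization

The finite-sample bounds of Liu et al. (2015), Zhang et al. (2020) and KJD rest on Nemirovski et al. (2009, Proposition 3.2). That proof introduces a second projected sequence driven by the noise, and uses two tail estimates under an exponential moment condition. Our proof has one sequence and one tail estimate.

Bounds under second moments alone are usually obtained by clipping the gradients, as in Gorbunov et al. (2022). Here the projection suffices. Its ability to limit extreme updates is also noted by Li et al. (2026). Removing a supremum by Cauchy–Schwarz is standard, and our tail estimate is the hyperbolic cosine argument of Pinelis (1994), which we write out in full.

## 4 Log Density Gradient

Put $w=\nabla_\theta\log d$ and $g(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Differentiating (1) and $\sum_zd(z)=1$ gives

$$d(z')\big(w(z')-g(z')\big)=\gamma\sum_zd(z)P(z,z')w(z),\qquad \mathbb E\,w(z)=0.\tag{2}$$

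The min-max method is designed to solve these equations. Uniqueness will come from an identity familiar in on-policy temporal difference learning (compare Tsitsiklis and Van Roy, 1997; Ollivier, 2018).

**Lemma 1.** *If a real function $f$ satisfies $\mathbb E[f(z)(f(z)-\gamma f(z'))]=0$, then $f$ is constant.*

*Proof.* By (1), $\mathbb Ef(z)^2=(1-\gamma)\mathbb E_{d_0}f^2+\gamma\mathbb Ef(z')^2$. Hence

$$2\,\mathbb E[f(z)(f(z)-\gamma f(z'))]=\gamma\,\mathbb E\big(f(z)-f(z')\big)^2+(1-\gamma)\big(\mathbb Ef(z)^2+\mathbb E_{d_0}f^2\big).$$

If $\gamma<1$, this forces $f=0$. If $\gamma=1$, then $f$ is unchanged along every possible transition, and $P$ is irreducible. ∎

## 5 Min-Max Log Density Gradient

Fix features $\Phi(z)\in\mathbb R^k$, and approximate $w(z)$ by $\alpha^T\Phi(z)$. Write $\Phi_t=\Phi(z_t)$ and

$$A_t=\Phi_t\big(\Phi_t-\gamma\Phi(z_t')\big)^T,\qquad B_t=\Phi_t\,g(z_t)^T,\qquad C_t=\Phi_t\Phi_t^T.$$

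Let $A,B,C,\mu$ be the means of $A_t,B_t,C_t,\Phi_t$. For $\alpha,\beta\in\mathbb R^{k\times n}$, $\tau\in\mathbb R^{1\times n}$ and a regularizer $\lambda\ge0$, KJD's objective is

$$L(\alpha,\beta,\tau)=\langle\alpha,A\beta+\lambda\mu\tau\rangle-\langle B,\beta\rangle-\tfrac12\langle\beta,C\beta\rangle-\tfrac\lambda2\|\tau\|^2.$$

It is affine in $\alpha$ and concave in $y=(\beta,\tau)$. Stack the variables vertically as $x=(\alpha,\beta,\tau)$. Stochastic descent in $\alpha$ and ascent in $y$ is

$$x_{t+1}=x_t+\varepsilon_tv_t,\qquad v_t=G_tx_t+h_t,\tag{3}$$

where

$$G_t=\begin{bmatrix}0&-A_t&-\lambda\Phi_t\\ A_t^T&-C_t&0\\ \lambda\Phi_t^T&0&-\lambda\end{bmatrix},\qquad h_t=\begin{bmatrix}0\\-B_t\\0\end{bmatrix}.$$

The means $G,h$ satisfy $Gx+h=(-\nabla_\alpha L,\nabla_yL)$, so the saddle points of $L$ are exactly the zeros of $Gx+h$. If $\lambda=0$, then $\tau$ plays no role and we delete its row and column.

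KJD print the two blocks containing $A_t$ without a relative transpose. Differentiating their objective gives (3), and the printed matrix can be unstable (Appendix A.4). We also correct two signs: the middle block of $G$ is $-C$, and the equilibrium is $-G^{-1}h$.

**Assumption 1.** *The $k$ feature functions are linearly independent, and either $A$ is nonsingular or $\lambda>0$.*

Since $d>0$, the matrix $C$ is positive definite. KJD's remaining assumption, bounded second moments, is automatic on a finite space.

The obstacle to convergence is the zero block of $G$: in the Euclidean norm, nothing damps $\alpha$. However, an error in $\alpha$ makes $y$ move, and $y$ is damped. We therefore measure the velocity as well as the error, using the inner product

$$\langle u,v\rangle_*=\langle u,v\rangle+\langle Gu,Gv\rangle.$$

**Lemma 2.** *Under Assumption 1 there is $\kappa>0$ such that $\langle u,Gu\rangle_*\le-\kappa\|u\|_*^2$ for all $u$.*

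**Theorem 1.** *Under Assumption 1, $G$ is invertible and $x^*=-G^{-1}h$ is the unique saddle point of $L$. If $\varepsilon_t\to0$ and $\sum\varepsilon_t=\infty$, the iterates (3) converge to $x^*$ in mean square, and hence in probability. If also $\sum\varepsilon_t^2<\infty$, they converge almost surely.*

The proofs are in Appendices A.1 and A.2. If the features represent the log density gradient, say $w=\alpha^T\Phi$, then (2) gives $A^T\alpha=B$ and $\mu^T\alpha=0$. In that case $x^*=(\alpha,0,0)$, so the iteration recovers $w$.

For the sample complexity, let $X,Y,Z$ be nonempty compact convex sets for $\alpha,\beta,\tau$. Let $\Pi$ be the Euclidean projection onto $\mathcal K=X\times Y\times Z$.

> **Algorithm 1** (Projected Log Density Gradient, KJD).
> 1. Choose $x_1\in\mathcal K$.
> 2. For $t=1,\dots,m$, set $x_{t+1}=\Pi(x_t+\varepsilon_tv_t)$.
> 3. Return $\bar x=(\bar\alpha,\bar y)=\sum_{t=1}^m\varepsilon_tx_t\big/\sum_{t=1}^m\varepsilon_t$.

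The optimality gap is

$$\epsilon_g(\bar x)=\max_{y\in Y\times Z}L(\bar\alpha,y)-\min_{\alpha\in X}L(\alpha,\bar y).$$

Choose $R,M>0$ with $\operatorname{diam}\mathcal K\le R$ and $\mathbb E\|G_tx+h_t\|^2\le M^2$ for all $x\in\mathcal K$. Thus $M$ is controlled by the sets and the second moments of the sampled matrices, the same quantities that enter the constant in KJD's appendix.

**Theorem 2.** *Let $0<\delta<1$. For any step sizes, with probability at least $1-\delta$,*

$$\epsilon_g(\bar x)\le\frac{R^2\big(1+4\log\frac2\delta\big)+5M^2\sum_{t=1}^m\varepsilon_t^2}{2\sum_{t=1}^m\varepsilon_t}.\tag{4}$$

*In particular, for $c>0$, $\varepsilon_t=cR/(M\sqrt m)$ and $C_0=RM\max\{c,1/c\}$, with the same probability,*

$$\epsilon_g(\bar x)\le C_0\sqrt{\frac5m}\Big(8+2\log\frac2\delta\Big).\tag{5}$$

*The bound (5) also holds for $\varepsilon_t=cR/(M\sqrt t)$ if the average is taken only over $m/2<t\le m$.*

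The proof is in Appendix A.3 and does not need Assumption 1. Inequality (5) is KJD's bound. Their appendix prescribes steps proportional to $t^{-1/2}$ with averaging from $t=1$, although the proposition they cite concerns constant steps. For that literal prescription, (4) gives $O(\log m/\sqrt m)$. Appendix A.4 shows that this logarithm cannot be removed.

## 6 Conclusion and Future Work

Both guarantees for the min-max log density gradient follow from a one-step estimate of a squared distance. For convergence, the distance includes the velocity. For sample complexity, the estimate is averaged over the next sample before it is summed. The arguments use fresh samples, and it would be useful to have equally short proofs for samples taken along a single trajectory.

## A Appendix

### A.1 Proof of Lemma 2

For $u=(\alpha,\beta,\tau)$, the off-diagonal blocks of $G$ cancel in

$$q(u):=-\langle u,Gu\rangle=\langle\beta,C\beta\rangle+\lambda\|\tau\|^2\ge0.$$

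Therefore $-\langle u,Gu\rangle_*=q(u)+q(Gu)\ge0$. By compactness of the unit sphere, it suffices to show that this sum vanishes only at $u=0$.

If $q(u)=0$, then $u=(\alpha,0,0)$, and so $Gu=(0,A^T\alpha,\lambda\mu^T\alpha)$. If also $q(Gu)=0$, then $A^T\alpha=0$ and $\lambda\mu^T\alpha=0$. For nonsingular $A$ this gives $\alpha=0$.

Otherwise $\lambda>0$. For any column $b$ of $\alpha$, the function $f=b^T\Phi$ satisfies

$$\mathbb E[f(z)(f(z)-\gamma f(z'))]=b^TAb=0,\qquad\mathbb Ef(z)=\mu^Tb=0.$$

Lemma 1 gives $f=0$, and independence of the features gives $b=0$. ∎

### A.2 Proof of Theorem 1

By Lemma 2, $Gu=0$ implies $u=0$. So $G$ is invertible and $x^*$ is the only zero of $Gx+h$.

Put $V_t=\|x_t-x^*\|_*^2$. We have $\mathbb E_tv_t=G(x_t-x^*)$. Since $v_t$ is affine in $x_t$ with square-integrable coefficients, $\mathbb E_t\|v_t\|_*^2\le K(1+V_t)$ for a constant $K$. Expand the square and apply Lemma 2. Once $K\varepsilon_t\le\kappa$, we get

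$$\mathbb E_tV_{t+1}\le V_t-2\kappa\varepsilon_tV_t+K\varepsilon_t^2(1+V_t)\le(1-\kappa\varepsilon_t)V_t+K\varepsilon_t^2.\tag{6}$$

Fix $\eta>0$. For large $t$ we also have $K\varepsilon_t\le\kappa\eta$ and $\kappa\varepsilon_t\le1$, so

$$\mathbb EV_{t+1}-\eta\le(1-\kappa\varepsilon_t)(\mathbb EV_t-\eta).$$

The product of these factors tends to zero because $\sum\varepsilon_t=\infty$. Thus $\limsup\mathbb EV_t\le\eta$ for every $\eta>0$, and $\mathbb E\|x_t-x^*\|^2\le\mathbb EV_t\to0$.

If $\sum\varepsilon_t^2<\infty$, then by (6) the sequence $V_t+K\sum_{j\ge t}\varepsilon_j^2$ is eventually a nonnegative supermartingale. It converges almost surely. Its mean tends to zero, so the limit is zero by Fatou's lemma. ∎

### A.3 Proof of Theorem 2

**Step 1. Average, then telescope.** Let $u=(\alpha,y)\in\mathcal K$. As $L$ is affine in $\alpha$ and concave in $y$,

$$L(\alpha_t,y)-L(\alpha,y_t)\le\langle Gx_t+h,\,u-x_t\rangle.$$

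Projection is nonexpansive, so $\|x_{t+1}-u\|^2\le\|x_t+\varepsilon_tv_t-u\|^2$. Expanding and applying $\mathbb E_t$ gives

$$2\varepsilon_t\big[L(\alpha_t,y)-L(\alpha,y_t)\big]\le\|x_t-u\|^2-\mathbb E_t\|x_{t+1}-u\|^2+\varepsilon_t^2M^2.$$

Here $\mathbb E_t$ is a finite weighted sum over the next sample with $u$ held fixed, so the inequality holds for all $u$ simultaneously. Put $\sigma_t=\varepsilon_tM/R$. Summing over $t\le m$ and using Jensen's inequality,

$$2\Big(\sum\varepsilon_t\Big)\big[L(\bar\alpha,y)-L(\alpha,\bar y)\big]\le R^2\Big(1+\sum\sigma_t^2\Big)+\sum\Big(\|x_{t+1}-u\|^2-\mathbb E_t\|x_{t+1}-u\|^2\Big).\tag{7}$$

**Step 2. One martingale serves every $u$.** On $\mathcal K$ define

$$p(x)=\frac{x-x_1}{R},\qquad\psi(x)=\frac{\big(2p(x),\ \|p(x)\|^2\big)}{\sqrt8}.$$

Put $\Delta_t=\psi(x_{t+1})-\mathbb E_t\psi(x_{t+1})$ and $S_t=\Delta_1+\dots+\Delta_t$. We have $\|p\|\le1$ and

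$$\|x-u\|^2=\sqrt8R^2\big\langle\psi(x),(-p(u),1)\big\rangle+R^2\|p(u)\|^2.$$

So the last sum in (7) equals $\sqrt8R^2\langle S_m,(-p(u),1)\rangle$, which is at most $4R^2\|S_m\|$. Maximizing over $u$ yields

$$2\Big(\sum\varepsilon_t\Big)\epsilon_g(\bar x)\le R^2\Big(1+\sum\sigma_t^2+4\|S_m\|\Big).\tag{8}$$

The bound $\|p\|\le1$ also gives $\|\psi(x)-\psi(x')\|\le\|x-x'\|/R\le1$ on $\mathcal K$. Since $\|x_{t+1}-x_t\|\le\varepsilon_t\|v_t\|$, it follows that

$$\|\Delta_t\|\le1,\qquad\mathbb E_t\|\Delta_t\|^2\le\mathbb E_t\|\psi(x_{t+1})-\psi(x_t)\|^2\le\sigma_t^2.$$

**Step 3. The tail estimate.** The smooth function $F(s)=\cosh\|s\|$ has radial second derivative $F(s)$ and tangential second derivative $\sinh\|s\|/\|s\|\le F(s)$. Hence $\nabla^2F\preceq F\cdot I$. For $\|\Delta\|\le1$ and $r\ge0$, we also have $F(s+r\Delta)\le e^rF(s)$. Taylor's formula, with $\int_0^1(1-r)e^r\,dr=e-2<1$, now gives

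$$F(s+\Delta)\le F(s)+\langle\nabla F(s),\Delta\rangle+F(s)\|\Delta\|^2.$$

Since $\mathbb E_t\Delta_t=0$, we obtain $\mathbb E_tF(S_t)\le(1+\sigma_t^2)F(S_{t-1})$. Therefore $\mathbb Ee^{\|S_m\|}\le2\,\mathbb EF(S_m)\le2e^{\sum\sigma_t^2}$. By Markov's inequality, with probability at least $1-\delta$,

$$\|S_m\|\le\sum\sigma_t^2+\log\frac2\delta.$$

Substituting this into (8) proves (4).

To average over $m/2<t\le m$ instead, condition on the earlier samples and apply (4) from the first iterate of that window. For either schedule in the theorem, the sums over the averaging window satisfy $\sum\varepsilon_t^2\le c^2R^2/M^2$ and $\sum\varepsilon_t\ge cR\sqrt m/(2M)$. Thus (4) gives $\epsilon_g(\bar x)\le C_0\big(6+4\log\frac2\delta\big)/\sqrt m$, which implies (5). ∎

### A.4 Why the Corrections Are Needed

These examples are not used in the proofs above. In each, take $\lambda=1$.

**The transpose.** Take $\gamma=1$, one action, and six states on a cycle. The chain stays or advances one state, each with probability $1/2$. Let $\Phi(s)$ be $\sqrt6$ times the $s$-th basis vector, so that $C=I$ and $A=I-P$. Both $A$ and $A^T$ have the eigenvalue $\omega=(1-e^{i\pi/3})/2$, with an eigenvector orthogonal to $\mu$.

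If the same one of these matrices is used in both off-diagonal blocks of $G$, the roots of $\nu(\nu+1)+\omega^2=0$ are eigenvalues of the resulting matrix. They satisfy $(2\nu+1)^2=1+e^{i\pi/3}$, whose real part is $3/2$. One root therefore has $\operatorname{Re}(2\nu+1)\ge\sqrt{3/2}>1$, and the mean update is unstable.

**The step sizes.** Take $\gamma=1$, one state, actions $a=\pm1$, and $\pi_\theta(a)\propto e^{\theta a}$ at $\theta=0$. Let $\Phi(a)=g(a)=a$. Then $A_t=1-a_ta_t'$, $B_t=C_t=1$, and

$$L=(\alpha-1)\beta-\tfrac12\beta^2-\tfrac12\tau^2.$$

Assumption 1 holds, and the sets $X=[0,2]$, $Y=[-1,0]$, $Z=\{0\}$ contain the saddle point $(1,0,0)$.

Run Algorithm 1 with $\varepsilon_t=b/\sqrt t$, for any $b>0$. If $t\ge b^2$ and $a_t=a_t'$, then $\beta_{t+1}=(1-\varepsilon_t)\beta_t-\varepsilon_t\le-\varepsilon_t$. All the $\beta_t$ are nonpositive, so

$$\epsilon_g(\bar x)\ge L(\bar\alpha,0,0)-L(2,\bar\beta,0)\ge-\bar\beta\ge\frac1{2b\sqrt m}\sum_{b^2\le t<m}\varepsilon_t\varepsilon_{t+1}\mathbf 1\{a_t=a_t'\}.$$

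The sum has mean $\frac{b^2}2\log m+O(1)$ and bounded variance. By Chebyshev's inequality, $\epsilon_g(\bar x)\ge b\log m/(5\sqrt m)$ with probability tending to one. Hence (5) fails for this schedule, whatever the constant $C_0$.

**The meaning of "second moment."** KJD describe $C_0$ as depending on the second moment of $\Phi$. This must be read, as in their proof, as the second moments of the sampled matrices, because $\mathbb E\|\Phi\|^2$ alone does not suffice.

Take $\gamma=0$, one state, two actions and a policy independent of $\theta$. Let $\Phi=\rho^{-1/2}$ on an action of probability $\rho$, and $\Phi=0$ on the other, so that $\mathbb E\Phi^2=1$. Let $X=Y=[-1,1]$, $Z=\{0\}$ and $x_1=(1,0,0)$. With probability $(1-\rho)^m$, the first action never occurs among $z_1,\dots,z_m$. The iterates then do not move, and the gap is $1/2$. For each fixed $m$, this probability tends to one as $\rho\to0$.
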